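\documentclass[final,1p,times]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{que}{Question}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the periodic criterion for uniform exponential
stability of matrix-valued Markovian chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bxi$ be a possibly nonhomogeneous Markovian chain on a finite set of real
square matrices, in which every state has positive initial probability and the
allowed transitions do not change with time. Dai, Huang and Huang proved that
$\bxi$ is uniformly exponentially stable exactly when the products along all
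sufficiently long closed sample paths of positive probability have spectral
radius at most some $\gamma<1$. In this note we give a short, self-contained
proof. The Cayley--Hamilton theorem and a comparison of volumes show that any
bound $t\ge1$ on the exponential growth rate of the products can be lowered by a
fixed factor, and finitely many repetitions give stability. No matrix lift,
reduction to irreducible families, Barabanov norm or Berger--Wang formula is
used.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Let $\bS=\{S_1,\dotsc,S_K\}\subset\mathbb{R}^{d\times d}$, and let
$\bxi=\{\xi_n\}_{n\ge0}$ be a Markovian chain with state space $\bS$. Denote by
$p_i^{(0)}$ the probability that it starts at $S_i$, and by $p_{ij}(n)$ its
transition probability from $S_i$ to $S_j$ at time $n$. We assume throughout:
\begin{itemize}
\item[(H)] $p_i^{(0)}>0$ for every $i$, and the \textit{transition sign matrix}
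$\mathbb{S}=(s_{ij})$, where $s_{ij}=\mathrm{sign}\,p_{ij}(n)$, does not depend
on $n$.
\end{itemize}
The chain is \textit{uniformly exponentially stable} if, for some constants
$C>0$ and $0<\lambda<1$,
\begin{equation*}
\|\xi_0\dotsm\xi_{n-1}\|\le C\lambda^n\quad\textrm{for all }n\ge1,
\textrm{ almost surely}.
\end{equation*}

\medskip
\textbf{Notations}: Vectors are rows, $\|\cdot\|$ is the Euclidean norm or its
operator norm, and $\rho$ is the spectral radius. An $n$-length sample path
$(S_{i_0},\dotsc,S_{i_{n-1}})$ is \textit{non-ignorable} if
$(\xi_0,\dotsc,\xi_{n-1})$ equals it with positive probability. It is a
\textit{non-ignorable closed} sample path if
$(S_{i_0},\dotsc,S_{i_{n-1}},S_{i_0})$ is non-ignorable.

\subsection{Motivations}\label{sec1.1}

Dai, Huang and Huang~\cite{DHH} showed that uniform exponential stability can be
read off from the closed sample paths; see also their later
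paper~\cite{DHH-TAMS}. They remove the Markovian constraint by Kozyakin's
lift~\cite{Koz}, quote the theorem of Shih, Wu and Pang~\cite{SWP} on
unconstrained products, and return to the chain through Dai's Markovian
version~\cite{Dai-JFI} of the Berger--Wang formula~\cite{BW}. Most of the
difficulty lies in the quoted theorems. The Berger--Wang formula alone does not
give the result, since it only bounds the growth rate by
$\lim\gamma^{1/n}=1$.

The shortest complete proofs that we can assemble from the literature apply the
lift and then have two stages. The first stage passes to a family whose
products, after division by the exact growth rate, are bounded. This is done by
Elsner's reduction lemma~\cite{Els} and induction on the dimension
(cf.~\cite[Section~3]{Dai-LAA}). Alternatively, as in Breuillard~\cite{Bre}, one
puts the family in block triangular form, finds an irreducible block with the
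same growth rate, proves that its normalized products are bounded, and
constructs a Barabanov norm. The second stage is a recurrence argument, which
produces an eigenvalue close to $1$.

The point of this note is that the lift and the whole first stage can be
omitted. The recurrence argument works at \textit{any} upper bound $t\ge1$ for
the growth rate, and it lowers $t$ by a factor independent of $t$. One may
therefore start from the trivial bound and descend below $1$ in finitely many
steps.

\subsection{Main statements}\label{sec1.2}

We shall prove the main theorem of \cite{DHH}, together with an explicit rate.

\begin{thm}[{\cite[Theorem~1.1]{DHH}}]\label{thm1}
Under \textup{(H)}, the following conditions are equivalent.
\begin{enumerate}
\item[$(1)$] The chain $\bxi$ is uniformly exponentially stable.
\item[$(2)$] For some $\gamma<1$ and $N>0$, every non-ignorable sample path
$(S_{i_0},\dotsc,S_{i_{n-1}})$ with $n>N$ satisfies
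$\rho(S_{i_0}\dotsm S_{i_{n-1}})\le\gamma$.
\item[$(3)$] For some $\gamma<1$ and $N>0$, every non-ignorable closed sample
path $(S_{i_0},\dotsc,S_{i_{n-1}})$ with $n>N$ satisfies
$\rho(S_{i_0}\dotsm S_{i_{n-1}})\le\gamma$.
\end{enumerate}
\end{thm}

The rate $\lambda$ that we obtain from (3) depends only on $d$, $K$, $\gamma$
and $N$.

The preprint \cite{DHH} has a second statement, its Theorem~1.2, on almost sure
stability. As formulated in the version of January 2014, it fails when allowed
transition probabilities may tend to zero; see Example~\ref{ex}. The following
corrected form comes quickly from our argument. It plays no part in the proof of
Theorem~\ref{thm1}.

\begin{thm}\label{thm2}
Assume \textup{(H)}, that $\mathbb{S}$ is irreducible, and that there is
$\varepsilon>0$ with $p_{ij}(n)\ge\varepsilon$ for all $n$ whenever $s_{ij}=1$.
If the product along each non-ignorable closed sample path has spectral radius
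less than $1$, then
\begin{equation*}
\limsup_{n\to\infty}\frac1n\log\|\xi_0\dotsm\xi_{n-1}\|<0
\quad\textrm{almost surely}.
\end{equation*}
\end{thm}

\subsection{Outline}\label{sec1.3}

Section~\ref{sec2} restates Theorem~\ref{thm1} in terms of paths in a finite
graph. Section~\ref{sec3} proves two elementary lemmas, Section~\ref{sec4}
carries out the descent and then treats almost sure stability, and
Section~\ref{sec5} contains some remarks.

The tools are known. The norms of Lemma~\ref{lem3.1} are those of Rota and
Strang~\cite{RS}, taken one for each state as by Philippe, Essick, Dullerud and
Jungers~\cite{PEDJ}. Lemma~\ref{lem3.2} and its proof are, up to constants, a
case of \cite[Lemma~8]{Bre}. Breuillard combines that lemma with a volume count
in a Barabanov norm to prove \cite[Theorem~3]{Bre}, following Elsner's
pigeonhole idea~\cite{Els}; this is the closest predecessor of our argument.
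Estimates that hold uniformly over all norms also appear in
\cite[Theorem~A]{Boc} and \cite[Theorem~6]{Bre}. Our contribution is the descent
of Lemma~\ref{lem4.1}, which takes the place of the reduction theory.

\section{Growth bounds of a matrix-valued topological Markovian chain}\label{sec2}

A \textit{path} from $i_0$ to $i_n$, of $|w|=n\ge0$ steps, is a word
$w=(i_0,\dotsc,i_n)$ with $s_{i_ki_{k+1}}=1$ for $0\le k<n$. It is
\textit{closed} if $n\ge1$ and $i_n=i_0$. Put
\begin{equation*}
S_w=S_{i_0}\dotsm S_{i_{n-1}},
\end{equation*}
with $S_w=I$ when $n=0$. The last letter contributes no factor, so
$S_{ww'}=S_wS_{w'}$ when $w'$ starts where $w$ ends and $ww'$ is the joined
path. We call $t>0$ a \textit{growth bound} if
\begin{equation*}
C_t:=\sup_{w}t^{-|w|}\|S_w\|<\infty,
\end{equation*}
where $w$ runs over all paths.

\begin{lemma}\label{lem2.1}
For $n\ge1$, the products along the non-ignorable $n$-length sample paths are
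exactly the $S_w$ with $|w|=n$, and those along the closed ones are exactly the
$S_w$ with $w$ closed and $|w|=n$. The chain $\bxi$ is uniformly exponentially
stable if and only if some $t<1$ is a growth bound.
\end{lemma}

\begin{proof}
The event $\{\xi_0=S_{i_0},\dotsc,\xi_n=S_{i_n}\}$ has probability
$p^{(0)}_{i_0}\prod_{k<n}p_{i_ki_{k+1}}(k)$. By (H), this is positive precisely
when $(i_0,\dotsc,i_n)$ is a path. Summing over $i_n$, or taking $i_n=i_0$,
gives the first assertion. The second follows because $\xi_0\dotsm\xi_{n-1}$
has finitely many values, so that a bound holds almost surely if and only if it
holds for each value of positive probability.
\end{proof}

Given $0\le\beta<1$, we define three constants, which depend only on $d$, $K$
and $\beta$:
\begin{equation}\label{const}
\delta=\frac{(1-\beta)^d}{d\,2^d},\qquad
L=K\left\lfloor(1+4/\delta)^d\right\rfloor,\qquad
\lambda=2^{-1/L}.
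\end{equation}
Theorem~\ref{thm1} will follow from this deterministic statement.

\begin{thm}\label{thm2.2}
If $\rho(S_w)\le\beta$ for every closed path $w$, then $\lambda$ is a growth
bound.
\end{thm}

\section{Two lemmas on norms}\label{sec3}

\begin{lemma}\label{lem3.1}
For each growth bound $t$ there are norms $|\cdot|_1,\dotsc,|\cdot|_K$ on
$\mathbb{R}^d$ such that $\|x\|\le|x|_i\le C_t\|x\|$ and
\begin{equation}\label{step}
|xS_w|_j\le t^{|w|}|x|_i\quad\textrm{for every path $w$ from $i$ to $j$}.
\end{equation}
\end{lemma}

\begin{proof}
Let $|x|_i=\sup t^{-|u|}\|xS_u\|$ over the paths $u$ starting at $i$. This
supremum of seminorms is at most $C_t\|x\|$, and the path of $0$ steps shows
that it is at least $\|x\|$. Restricting it to the paths $u=ww'$ gives
\eqref{step}.
\end{proof}

In the next lemma it is essential that $\delta$ does not depend on the norm.

\begin{lemma}\label{lem3.2}
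Let $|\cdot|$ be any norm on $\mathbb{R}^d$, and let
$A\in\mathbb{R}^{d\times d}$ satisfy $\rho(A)\le\beta$ and $|xA|\le|x|$ for all
$x$. Then $|x-xA|\ge\delta|x|$ for all $x$.
\end{lemma}

\begin{proof}
Write the characteristic polynomial of $A$ as
$\chi(z)=\prod_{j=1}^d(z-\mu_j)=\sum_{k=0}^dc_kz^k$. Since $|\mu_j|\le\beta$, we
have $|\chi(1)|\ge(1-\beta)^d$ and $\sum_k|c_k|\le2^d$. The Cayley--Hamilton
theorem gives $\chi(1)x=\sum_kc_k(x-xA^k)$, and telescoping gives
$|x-xA^k|\le k|x-xA|$. Hence $(1-\beta)^d|x|\le d\,2^d|x-xA|$.
\end{proof}

\section{Stability by descent of growth bounds}\label{sec4}

\subsection{Uniform exponential stability}\label{sec4.1}

\begin{lemma}\label{lem4.1}
Suppose that $\rho(S_w)\le\beta$ for every closed path $w$. If $t\ge1$ is a
growth bound, then so is $\lambda t$.
\end{lemma}

\begin{proof}
Take the norms of Lemma~\ref{lem3.1} for $t$. We claim that every path
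$w=(i_0,\dotsc,i_L)$ of $L$ steps satisfies
\begin{equation}\label{half}
|xS_w|_{i_L}\le\tfrac12\,t^L|x|_{i_0}\quad\textrm{for all }x\in\mathbb{R}^d.
\end{equation}
Suppose that this fails for some $x$, normalized by $|x|_{i_0}=1$. Put
$x_n=t^{-n}xS_{i_0}\dotsm S_{i_{n-1}}$ for $0\le n\le L$. By \eqref{step} the
numbers $|x_n|_{i_n}$ are nonincreasing, so they all lie in $(\frac12,1]$.

Fix a state $i$, and let $m<n$ be two times with $i_m=i_n=i$. Then $x_n=x_mA$,
where $A=t^{-(n-m)}S_{i_m}\dotsm S_{i_{n-1}}$. This matrix does not increase
$|\cdot|_i$, by \eqref{step}. Also $\rho(A)\le\beta$, because
$(i_m,\dotsc,i_n)$ is closed and $t\ge1$. So Lemma~\ref{lem3.2} gives
\begin{equation*}
|x_m-x_n|_i\ge\delta|x_m|_i>\delta/2.
\end{equation*}
Thus the $|\cdot|_i$-balls of radius $\delta/4$ about the points $x_n$ with
$i_n=i$ are disjoint. They lie in the $|\cdot|_i$-ball of radius $1+\delta/4$
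about $0$, so by comparing volumes there are at most
$\lfloor(1+4/\delta)^d\rfloor=L/K$ such times $n$. Summing over the $K$ states
gives $L+1\le L$, a contradiction. This proves \eqref{half}.

Now cut an arbitrary path $w$ of $n$ steps into $\lfloor n/L\rfloor$ paths of
$L$ steps and a remainder. Applying \eqref{half} to the former and \eqref{step}
to the latter, we get
\begin{equation*}
\|S_w\|\le C_t\,2^{-\lfloor n/L\rfloor}t^n\le2C_t(\lambda t)^n.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2.2}]
Choose an integer $k\ge0$ with $\lambda^{-k}\ge\max_i\|S_i\|$. Then
$\lambda^{-k}$ is a growth bound. Apply Lemma~\ref{lem4.1} successively to
$t=\lambda^{-k},\lambda^{-k+1},\dotsc,1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We use the translation given by Lemma~\ref{lem2.1}. Under (1) there is a growth
bound $t<1$, and then $\rho(S_w)\le\|S_w\|\le C_tt^{|w|}\le\frac12$ for all
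sufficiently long paths. So $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is
immediate.

Assume (3), where we may take $\gamma>0$ and $N$ an integer. Going $N+1$ times
around a closed path $w$ gives a closed path of more than $N$ steps, whence
$\rho(S_w)^{N+1}\le\gamma$. Theorem~\ref{thm2.2} with
$\beta=\gamma^{1/(N+1)}$ now yields (1).
\end{proof}

\subsection{Almost sure exponential stability}\label{sec4.2}

The proof of the main theorem is complete. We turn to the second statement of
\cite{DHH}, which is Theorem~\ref{thm2} without the lower bound $\varepsilon$
and with a limit in place of the upper limit.

\begin{example}\label{ex}
There are two real $2\times2$ matrices $S_1,S_2$ such that every nonempty finite
product of them has spectral radius less than $1$, while
$S_{j_0}\dotsm S_{j_{n-1}}\not\to0$ for some sequence $(j_n)$; see \cite{BTV}.
Let the $\xi_n\in\{S_1,S_2\}$ be independent, with
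$\mathbb{P}(\xi_n\ne S_{j_n})=2^{-n-2}$. Then (H) holds and every entry of
$\mathbb{S}$ is $1$. But with probability at least $\frac12$ we have
$\xi_n=S_{j_n}$ for all $n$, and on this event the products do not tend to $0$.
\end{example}

The step of \cite{DHH} that fails here is Lemma~4.4 there: two measures with the
same null cylinders need not have the same null sets.

\begin{proof}[Proof of Theorem~\ref{thm2}]
Every $t>1$ is a growth bound, by Theorem~\ref{thm2.2} applied to the matrices
$S_i/t$ with $\beta=1/t$.

By irreducibility there is a closed path $v$ from $1$ to $1$. Put $A=S_v$, and
let $e$ be the degree of its minimal polynomial. As $\rho(A)<1$, the coordinates
of $A^m$ with respect to $I,A,\dotsc,A^{e-1}$ tend to $0$. Fix $m\ge e$ such
that $A^m=\sum_{k<e}a_kA^k$ with $\sum_k|a_k|\le\frac12$, and let $u$ be the
path that goes $m$ times around $v$. For every $t>1$, the norms of
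Lemma~\ref{lem3.1} then satisfy
\begin{equation}\label{gain}
|xS_u|_1\le\sum_{k<e}|a_k|\,t^{k|v|}|x|_1\le\tfrac12\,t^{|u|}|x|_1.
\end{equation}

Put $h=K+|u|$. From each state there is a path of $h$ steps that contains $u$:
go to $1$ in fewer than $K$ steps, follow $u$, and continue in any allowed way.
Let $Y_k$ be $1$ if the path followed by $\bxi$ from time $kh$ to time $(k+1)h$
contains $u$, and $0$ otherwise. Then
$Z_k:=\mathbb{E}(Y_k\mid\xi_0,\dotsc,\xi_{kh})\ge\varepsilon^h$. The variables
$Y_k-Z_k$ are bounded martingale differences, so their averages tend to $0$
almost surely. Hence, almost surely,
$\liminf_{q\to\infty}(Y_0+\dotsb+Y_{q-1})/q\ge\varepsilon^h$.

By \eqref{step} and \eqref{gain}, with $q=\lfloor n/h\rfloor$,
\begin{equation*}
\|\xi_0\dotsm\xi_{n-1}\|\le C_t\,t^n\,2^{-(Y_0+\dotsb+Y_{q-1})}
\quad\textrm{almost surely}.
\end{equation*}
The upper limit in the theorem is therefore at most
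$\log t-h^{-1}\varepsilon^h\log2$. Since $h$ does not depend on $t$, this is
negative when $t$ is close enough to $1$.
\end{proof}

\section{Concluding remarks}\label{sec5}

For finite sets of real matrices, the two substantial theorems quoted in the
original proof of Theorem~\ref{thm1} are consequences of the argument above.
\begin{itemize}
\item The criterion of Shih, Wu and Pang~\cite{SWP} is the case of
Theorem~\ref{thm1} in which every entry of $\mathbb{S}$ is $1$.

\item Let $r=\sup\rho(S_w)^{1/|w|}$ over all closed paths. For $t>r$,
Theorem~\ref{thm2.2} applies to the matrices $S_i/t$ with $\beta=r/t$, so $t$ is
a growth bound. Conversely, repeating closed paths shows that every growth bound
is at least $r$. Thus $r$ is the infimum of the growth bounds, which is the
Markovian Berger--Wang formula of \cite{Dai-JFI,Koz}.
\end{itemize}

We have not tried to optimize the constants \eqref{const}. For fixed $K$ and
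$\beta$, they give a gap $1-\lambda$ of size $\exp(-O(d^2))$.

\begin{que}
For fixed $K\ge2$ and $0<\beta<1$, how does the best rate $\lambda$ in
Theorem~\ref{thm2.2} depend on $d$?
\end{que}

\begin{thebibliography}{99}

\bibitem{BW}
M.\,A.~Berger, Y.~Wang,
Bounded semigroups of matrices,
Linear Algebra Appl. 166 (1992) 21--27.

\bibitem{BTV}
V.\,D.~Blondel, J.~Theys, A.\,A.~Vladimirov,
Switched systems that are periodically stable may be unstable,
Proc. MTNS 2002. Journal version: An elementary counterexample to the finiteness
conjecture, SIAM J. Matrix Anal. Appl. 24 (2003) 963--970.

\bibitem{Boc}
J.~Bochi,
Inequalities for numerical invariants of sets of matrices,
Linear Algebra Appl. 368 (2003) 71--81.

\bibitem{Bre}
E.~Breuillard,
On the joint spectral radius,
arXiv:2103.09089 (2021).

\bibitem{Dai-LAA}
X.~Dai,
A Gel'fand-type spectral radius formula and stability of linear constrained
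switching systems,
Linear Algebra Appl. 436 (2012) 1099--1113.

\bibitem{Dai-JFI}
X.~Dai,
Robust periodic stability implies uniform exponential stability of Markovian
jump linear systems and random linear ordinary differential equations,
J. Franklin Inst. 351 (2014) 2910--2937.

\bibitem{DHH}
X.~Dai, T.~Huang, Y.~Huang,
Exponential stability of nonhomogeneous matrix-valued Markovian chains,
arXiv:1401.6014 (January 2014). Our statement numbers and comments refer to this
version only.

\bibitem{DHH-TAMS}
X.~Dai, T.~Huang, Y.~Huang,
Exponential stability of matrix-valued Markov chains via nonignorable periodic
data,
Trans. Amer. Math. Soc. 369 (2017) 5271--5292.

\bibitem{Els}
L.~Elsner,
The generalized spectral-radius theorem: an analytic-geometric proof,
Linear Algebra Appl. 220 (1995) 151--159.

\bibitem{Koz}
V.~Kozyakin,
The Berger--Wang formula for the Markovian joint spectral radius,
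Linear Algebra Appl. 448 (2014) 315--328.

\bibitem{PEDJ}
M.~Philippe, R.~Essick, G.\,E.~Dullerud, R.\,M.~Jungers,
Stability of discrete-time switching systems with constrained switching
sequences,
Automatica 72 (2016) 242--250.

\bibitem{RS}
G.-C.~Rota, G.~Strang,
A note on the joint spectral radius,
Indag. Math. 22 (1960) 379--381.

\bibitem{SWP}
M.-H.~Shih, J.-W.~Wu, C.-T.~Pang,
Asymptotic stability and generalized Gelfand spectral radius formula,
Linear Algebra Appl. 252 (1997) 61--70.

\end{thebibliography}

\end{document}
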